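\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{tikz}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}

\newcommand{\An}{\mathbb{A}^N}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Par}[1]{\left(#1\right)}
\newcommand{\set}[1]{\left\{#1\right\}}

\numberwithin{equation}{section}

\begin{document}

\title{Radon Partitions of Gaussian Points\\ by Counting Two Tangents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short elementary proof of White's theorem that the probability of a prescribed Radon partition, among independent standard Gaussian points in $\mathbb{R}^d$, is an integer polynomial in equicorrelated Gaussian orthant probabilities. The proof covers all dimensions and all part sizes, and it produces the polynomial explicitly. We add two random coordinates to each point. If there are at least $d+3$ points and this pulls the two convex hulls apart, then exactly two common tangent hyperplanes witness the change, and linearity of expectation gives the formula. The proof uses no kinematic formulas or intrinsic volumes.
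\end{abstract}

\section{Introduction}

One of the oldest ways to study a random polytope is to count its facets in expectation: fix a few of the points, and ask whether all the others lie on one side of the hyperplane through them. This is the method of R\'enyi and Sulanke \cite{RS} and of Efron \cite{Ef}. Here we apply it to a question about \emph{two} random polytopes. Given $m+n$ independent standard Gaussian points in $\Rd$, how likely is the convex hull of the first $m$ to meet the convex hull of the last $n$? When the hulls meet, the two groups are said to form a Radon partition.

White \cite[Proposition 3.6]{Wh} proved that this probability is a polynomial with integer coefficients in the numbers $g_\ell(\pm\frac1j)$, where $0\leq\ell\leq m+n-1$, $j\geq d+2$, and $g_\ell$ is the orthant probability recalled in Definition \ref{g_def}. His proof passes to a random linear subspace, and then to the intrinsic volumes of a cone by the conic kinematic formula (see \cite{AL}). An inclusion-exclusion over a family of cones, with an induction on $m$, reduces these to intrinsic volumes computed by Kabluchko and Zaporozhets \cite{KZ}, whose work already covers $m=1$. The other closely related work is that of Kuchelmeister \cite[Theorem 6 and Proposition 2]{Ku}. He computes the intrinsic volumes of a family of cones which includes, up to isometry, the duals of White's cones. The kinematic formula then gives the probability that randomly labeled Gaussian points can be separated by a hyperplane. For the special case $m+n=d+2$, see also \cite{FNP,KP,CKNTW}.

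Our contribution is a proof of White's theorem that needs neither the kinematic formula nor any computation of intrinsic volumes. In Section 2 we compare a configuration in $\bbR^{d+2}$ with its projection to $\Rd$. The only geometric input is that a generic line through a polytope crosses two facets. In Section 3 we take expectations, using only rotation invariance and the independence of uncorrelated, jointly normal variables. This gives the difference between the probabilities in dimensions $d$ and $d+2$, and the theorem follows by adding these differences (Proposition \ref{main}). Section 4, which is not part of the proof, compares the outcome with the formulas in \cite{Wh}.

Two further ideas are borrowed. Counting the two crossings of a line is the idea behind the classical formulas of Cauchy and Crofton; for related elementary arguments about angles and absorption probabilities, see \cite{FK} and \cite{KT}. The description of the Radon partition of exactly $d+2$ Gaussian points (Lemma \ref{circuit}) is due to Frick, Newman and Pegden \cite{FNP} and to White, and rests on the invariance argument of Baryshnikov and Vitale \cite{BV}; see also \cite[Lemma 5.1]{CKNTW}. We include its short proof.

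\section{Tangent sets}

Write $[N]=\set{1,\ldots,N}$. A pair $(A,B)$ of disjoint subsets of $[N]$ is a \emph{Radon partition} for points $x_1,\ldots,x_N$ if
$$\conv\set{x_i : i\in A}\cap\conv\set{x_i : i\in B}\neq\emptyset.$$
Affinely independent points have no Radon partition. We begin with a familiar fact about polytopes.

\begin{lem}\label{line}
Let $Q$ be a polytope of dimension at least $2$, and let $\Lambda$ be a line in its affine hull. If $\Lambda$ meets $Q$ but meets no face of codimension $2$ or more, then $\Lambda$ meets exactly two facets.
\end{lem}
\begin{proof}
Since $Q$ is bounded, $\Lambda$ meets some facet. Whenever $\Lambda$ meets a facet, it avoids the relative boundary of that facet, so it cannot lie in its hyperplane. It therefore crosses the facet at a single relative interior point, and enters the interior of $Q$. A line through the interior meets the boundary in exactly two points. By the above, each of them lies in just one facet, and the two facets differ.
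\end{proof}

For the rest of this section let $d\geq0$ and $N\geq d+3$, and fix a partition $[N]=A\cup B$ into non-empty sets. Consider points
$$z_i=(x_i,y_i)\in\Rd\times\bbR^2,\qquad i\in[N].$$
We call them \emph{generic} if any $d+3$ of the $z_i$ are affinely independent, and any $d+1$ of the $x_i$ are affinely independent. A Radon partition for the $z_i$ is also one for the $x_i$. The following sets detect when the converse fails.

\begin{df}\label{tangent_def}
A set $S\subset[N]$ of size $d+2$ is \emph{tangent} if
\begin{enumerate}[(i)]
\item $(A\cap S,B\cap S)$ is a Radon partition for $x_1,\ldots,x_N$, and
\item there is an affine function $f$ on $\bbR^{d+2}$ such that $f(z_i)$ is zero for $i\in S$, positive for $i\in A\setminus S$, and negative for $i\in B\setminus S$.
\end{enumerate}
\end{df}

\begin{lem}\label{two}
Suppose the points are generic. If $(A,B)$ is a Radon partition for $x_1,\ldots,x_N$ but not for $z_1,\ldots,z_N$, there are exactly two tangent sets. Otherwise there are none.
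\end{lem}
\begin{proof}
In $\bbR\times\Rd\times\bbR^2$, put $w_i=(1,z_i)$ for $i\in A$ and $w_i=-(1,z_i)$ for $i\in B$. Any $d+3$ of these vectors are linearly independent. Let
$$Q_S=\conv\set{w_i : i\in S},\qquad Q=Q_{[N]},\qquad L=\set0\times\set0\times\bbR^2.$$
A convex combination of the $w_i$ has first coordinate $0$ precisely when $A$ and $B$ each carry weight $\frac12$. So for any $S\subseteq[N]$, the pair $(A\cap S,B\cap S)$ is a Radon partition for the $z_i$ if and only if $0\in Q_S$, and for the $x_i$ if and only if $L$ meets $Q_S$. Condition (ii) says that some linear functional vanishes at $w_i$ for $i\in S$ and is positive at every other $w_i$. None of these conditions changes if each $w_i$ is multiplied by a positive number.

If $L$ misses $Q$, no set satisfies (i). If $0\in Q$, no set $S$ of size $d+2$ satisfies (ii). Indeed, applying the functional to a convex combination $\sum\lambda_iw_i=0$ would give $\lambda_i=0$ outside $S$, contrary to linear independence.

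In the remaining case $L$ meets $Q$ and $0\notin Q$. Choose a linear functional $\psi$ that is positive on $Q$, and rescale the $w_i$ so that $\psi(w_i)=1$. Now $Q$ is a $(d+2)$-dimensional polytope in the hyperplane $H=\set{\psi=1}$, and $\Lambda=L\cap H$ is a line meeting $Q$. Since any $d+3$ of the $w_i$ are affinely independent, $S\mapsto Q_S$ is a bijection from the $(d+2)$-sets satisfying (ii) to the facets of $Q$. The tangent sets thus correspond to the facets that meet $\Lambda$. Every face of lower dimension is $Q_T$ for some $T$ with $|T|\leq d+1$, and it misses $\Lambda$ because the points $x_i$, $i\in T$, are affinely independent. Lemma \ref{line} completes the proof.
\end{proof}

\subsection{Example}
When $d=0$, all the $x_i$ coincide, and (i) says that $S$ has one element in each of $A$ and $B$. Lemma \ref{two} then states that two polygons in general position in the plane have two inner common tangents if they are disjoint, and none if they meet (Figure 1).

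\begin{center}
\begin{tikzpicture}[scale=0.9]
\draw[thick,fill=gray!15] (-1,1) -- (-3,0.2) -- (-1.2,-1.2) -- cycle;
\draw[thick,fill=gray!15] (1.3,1.3) -- (0.8,-0.8) -- (2.8,-1) -- (3.2,0.7) -- cycle;
\draw[dashed] (-1.8,-1.8) -- (1.8,1.8);
\draw[dashed] (-1.8,1.8) -- (1.8,-1.8);
\filldraw (-1,1) circle (2pt) (-3,0.2) circle (2pt) (-1.2,-1.2) circle (2pt);
\filldraw (1.3,1.3) circle (2pt) (0.8,-0.8) circle (2pt) (2.8,-1) circle (2pt) (3.2,0.7) circle (2pt);
\node at (-1.7,0) {$A$};
\node at (2,0) {$B$};
\end{tikzpicture}

\footnotesize Figure 1: for $d=0$, each dashed line passes through the points of one tangent set.
\end{center}

\section{Random points}

Let $x_1,\ldots,x_N$ be independent standard Gaussian points in $\Rd$. For disjoint $A,B\subseteq[N]$ of sizes $m$ and $n$, we write $\bbP_d(A,B)$ for the probability that $(A,B)$ is a Radon partition. Until Proposition \ref{main}, we assume that $m,n\geq1$ and $N=m+n$.

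\subsection{Probability of a sign pattern}

\begin{df}\label{g_def}
Let $\ell\geq1$ and $r\geq-\frac1\ell$. A centered normal vector $(\eta_1,\ldots,\eta_\ell)$ has \emph{type $r$} if $\operatorname{Cov}(\eta_i,\eta_k)=\delta_{ik}+r$. Following \cite{KZ}, let $g_\ell(r)$ be the probability that all its coordinates are negative. For $p+q=\ell$, let $G_{p,q}(r)$ be the probability that $p$ specified coordinates are positive and the other $q$ are negative. We set $g_0=G_{0,0}=1$.
\end{df}

If $r>-1$, almost surely no coordinate is zero, so the indicator of the latter event is $\prod_{i\leq p}(1-\mathbf 1_{\eta_i<0})\prod_{i>p}\mathbf 1_{\eta_i<0}$. Every subvector again has type $r$, so expanding the product gives
\begin{equation}\label{expand}
G_{p,q}(r)=\sum_{s=0}^p(-1)^s\binom ps g_{q+s}(r).
\end{equation}
A vector of length $j\geq2$ and type $-\frac1j$ is obtained by projecting a standard normal vector in $\bbR^j$ orthogonally onto the hyperplane $\mathbb A^j$ of vectors with coordinate sum $0$. Its coordinates cannot all be negative, hence
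\begin{equation}\label{vanish}
g_j\Par{-\tfrac1j}=0.
\end{equation}

\subsection{Probability of a Radon partition}

\subsubsection{The case $N=d+2$}

\begin{lem}\label{circuit}
If $N=d+2$, then $\bbP_d(A,B)=2G_{m,n}\Par{-\frac1N}$.
\end{lem}
\begin{proof}
Let $X$ be the matrix with columns $x_1,\ldots,x_N$. Almost surely, the space $V=\An\cap\ker X$ of affine dependencies is a line, spanned by a vector with no zero coordinate. Then $(A,B)$ is a Radon partition if and only if some vector of $V$ is positive on $A$ and negative on $B$.

Let $U$ be an orthogonal matrix fixing $(1,\ldots,1)$. Replacing $X$ by $XU^{-1}$ preserves its distribution and turns $V$ into $UV$. Thus $V$ is a uniformly distributed line in $\An$, and so it is distributed as the line spanned by a vector $\eta\in\An$ of type $-\frac1N$. The events that $\eta$ has the required signs and that $-\eta$ has them are disjoint, and each has probability $G_{m,n}(-\frac1N)$.
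\end{proof}

\subsubsection{The case $N\geq d+3$}

Append two new independent standard normal coordinates to each $x_i$. This gives independent standard Gaussian points $z_1,\ldots,z_N\in\bbR^{d+2}$, which are almost surely generic.

\begin{lem}\label{one_set}
Let $j=d+2<N$, and let $S$ consist of $a\geq1$ elements of $A$ and $b\geq1$ elements of $B$, where $a+b=j$. Then
$$\bbP(S\text{ is tangent})=4\,G_{a,b}\Par{-\tfrac1j}G_{m-a,n-b}\Par{\tfrac1j}.$$
\end{lem}
\begin{proof}
By Lemma \ref{circuit}, condition (i) has probability $2G_{a,b}(-\frac1j)$. Let $\bar z=\frac1j\sum_{i\in S}z_i$, and condition on the differences $z_i-\bar z$, $i\in S$. They determine whether (i) holds. They also almost surely span a hyperplane, for which we fix a unit normal $u$. The affine functions vanishing at all $z_i$, $i\in S$, are the multiples of $z\mapsto\langle u,z-\bar z\rangle$. So (ii) says that either the vector
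$$\eta=\big(\langle u,z_k\rangle-\langle u,\bar z\rangle\big)_{k\notin S}$$
or its negative is positive on $A\setminus S$ and negative on $B\setminus S$. These alternatives are exclusive, because $S\neq[N]$.

The differences are uncorrelated with $\bar z$ and with the points $z_k$, $k\notin S$, hence independent of them. After conditioning, the variables $\langle u,z_k\rangle$ and $\langle u,\bar z\rangle$ are therefore independent centered normal variables, with variances $1$ and $\frac1j$ respectively. Thus $\eta$ has type $\frac1j$, and the conditional probability of (ii) is the constant $2G_{m-a,n-b}(\frac1j)$.
\end{proof}

\subsubsection{The general formula}

We can now prove White's theorem, in explicit form.

\begin{prop}\label{main}
Let $d\geq0$, and let $A,B\subseteq[N]$ be any disjoint sets, of sizes $m$ and $n$. For independent standard Gaussian points in $\Rd$,
\begin{equation}\label{formula}
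\bbP_d(A,B)=2\Par{T_{d+2}+T_{d+4}+T_{d+6}+\cdots},
\end{equation}
where
\begin{equation}\label{T_def}
T_j=\sum_{\substack{1\leq a\leq m,\ 1\leq b\leq n\\ a+b=j}}\binom ma\binom nb\,G_{a,b}\Par{-\tfrac1j}G_{m-a,n-b}\Par{\tfrac1j},
\end{equation}
so that $T_j=0$ for $j>m+n$. In particular, $\bbP_d(A,B)$ is a polynomial with integer coefficients in the values $g_\ell(\pm\frac1j)$ with $0\leq\ell\leq m+n-1$ and $d+2\leq j\leq m+n$.
\end{prop}
\begin{proof}
Both sides of (\ref{formula}) vanish if $A$ or $B$ is empty, and points outside $A\cup B$ play no role. So assume $m,n\geq1$ and $N=m+n$. We claim that for every $d\geq0$,
\begin{equation}\label{step}
\bbP_d(A,B)-\bbP_{d+2}(A,B)=2T_{d+2}.
\end{equation}
For $N\geq d+3$, compute the expected number of tangent sets in two ways. By Lemma \ref{two} it is twice the left side of (\ref{step}). Since a tangent set meets both $A$ and $B$, Lemma \ref{one_set} shows that it is $4T_{d+2}$. For the other cases, note that $\bbP_e(A,B)=0$ whenever $e\geq N-1$, by affine independence. Hence (\ref{step}) is Lemma \ref{circuit} when $N=d+2$, and reads $0=0$ when $N<d+2$.

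Adding (\ref{step}) over the dimensions $d,d+2,d+4,\ldots$ gives (\ref{formula}). Finally, substitute (\ref{expand}) in (\ref{T_def}). The factor $G_{m-a,n-b}(\frac1j)$ involves only $g_\ell(\frac1j)$ with $\ell\leq N-j$. By (\ref{vanish}), the factor $G_{a,b}(-\frac1j)$ involves only $g_\ell(-\frac1j)$ with $\ell\leq j-1\leq N-1$.
\end{proof}

\section{Comparison with known formulas}

\subsection{Intrinsic volumes}
For $m,n\geq1$, let $v_k(m,n)$ be the $k$-th intrinsic volume of the cone of vectors in $\mathbb A^{m+n}$ whose first $m$ coordinates are nonnegative and whose last $n$ are nonpositive. The kinematic formula gives $\bbP_d(A,B)=2(v_{d+1}(m,n)+v_{d+3}(m,n)+\cdots)$ for $d\geq0$, see \cite[(3.2) and (3.3)]{Wh}. Comparing this with (\ref{step}) shows that
$$v_k(m,n)=T_{k+1}\qquad\text{for }k\geq1.$$
So, for these cones, counting tangent sets does the work of both the kinematic formula and the evaluation of its terms. For $m=1$, the sum (\ref{T_def}) has a single term when $1\leq k\leq n$, and we recover the formula
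$$v_k(1,n)=\binom nk g_k\Par{-\tfrac1{k+1}}g_{n-k}\Par{\tfrac1{k+1}}$$
of \cite{KZ}. For $k=m+n-1$ there is again a single term, $G_{m,n}(-\frac1{m+n})$, whose expansion is \cite[Proposition 3.7]{Wh}. The identity in \cite[Corollary 3.8]{Wh} is the symmetry $G_{m,n}=G_{n,m}$, which comes from replacing $\eta$ by $-\eta$.

\subsection{The case $m=2$, $n=3$, $d=2$}
Let $\theta=\arcsin\frac13$. The classical values (see \cite{KZ})
$$g_1(r)=\frac12,\qquad g_2(r)=\frac14+\frac1{2\pi}\arcsin\frac r{1+r},\qquad g_3(r)=\frac18+\frac3{4\pi}\arcsin\frac r{1+r}$$
give $G_{1,3}(-\frac14)=\frac18-\frac{3\theta}{4\pi}$ and $G_{2,2}(-\frac14)=\frac\theta\pi$. A segment and a triangle with independent standard Gaussian vertices in the plane therefore meet with probability
$$2T_4=2G_{1,3}\Par{-\tfrac14}+3G_{2,2}\Par{-\tfrac14}=\frac14+\frac{3\theta}{2\pi}\approx0.4123.$$
This agrees with the value of $2v_3(2,3)$ obtained from the tables in \cite{Wh}.

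\begin{thebibliography}{99}

\bibitem{AL} D. Amelunxen and M. Lotz. Intrinsic volumes of polyhedral cones: a combinatorial perspective. \emph{Discrete Comput. Geom.}, 58:371--409, 2017.

\bibitem{BV} Y. M. Baryshnikov and R. A. Vitale. Regular simplices and Gaussian samples. \emph{Discrete Comput. Geom.}, 11:141--147, 1994.

\bibitem{CKNTW} S. H. Chan, G. Kalai, B. Narayanan, N. Ter-Saakov, and M. White. Unimodality for Radon partitions of random vectors. arXiv:2507.01353, 2025.

\bibitem{Ef} B. Efron. The convex hull of a random set of points. \emph{Biometrika}, 52:331--343, 1965.

\bibitem{FK} D. V. Feldman and D. A. Klain. Angles as probabilities. \emph{Amer. Math. Monthly}, 116:732--735, 2009.

\bibitem{FNP} F. Frick, A. Newman, and W. Pegden. Youden's demon is Sylvester's problem. arXiv:2407.02589, 2024.

\bibitem{KP} Z. Kabluchko and H. Panzo. A refinement of the Sylvester problem: probabilities of combinatorial types. arXiv:2501.16166, 2025.

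\bibitem{KT} Z. Kabluchko and A. Tarasov. Absorption probabilities for random convex hulls: distribution-freeness via the wall-crossing method. arXiv:2608.16752, 2026.

\bibitem{KZ} Z. Kabluchko and D. Zaporozhets. Absorption probabilities for Gaussian polytopes and regular spherical simplices. \emph{Adv. Appl. Probab.}, 52:588--616, 2020.

\bibitem{Ku} F. Kuchelmeister. On the probability of linear separability through intrinsic volumes. arXiv:2404.12889, 2024.

\bibitem{RS} A. R\'enyi and R. Sulanke. \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 2:75--84, 1963.

\bibitem{Wh} M. J. White. Radon partitions of random Gaussian polytopes. arXiv:2507.05449, 2025.

\end{thebibliography}

\end{document}
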